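\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\Atil}{\widetilde{A}}
\newcommand{\Ar}{\llbracket A\rrbracket_r}
\newcommand{\ARP}{\textsf{ARP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\VS}{VS}
\DeclareMathOperator{\Median}{Median}

\title{Adaptive randomized pivoting with a sparse sketch\\ is asymptotically optimal}
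\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive randomized pivoting (\ARP) selects $k$ rows of a matrix by volume
sampling from a sketch with $k$ columns. For sparse sketches, the existing
guarantee exceeds the best rank-$r$ squared error by a factor of order $r$.
This paper shows that, for the projection onto the selected rows, the factor is
only $1+(1+\eta)r/k$, where $\eta>0$ is an arbitrarily small constant. The bound
holds in expectation outside an event of probability $k^{-10}$, and it needs no
change to the algorithm. No choice of $k$ rows can improve the term $r/k$ in the
worst case. The analysis also gives an asymptotically sharp tail bound and
relative-error guarantees for sketchy \ARP.
\end{abstract}

\section{Introduction}

Given a matrix $A\in\C^{m\times n}$, the \emph{row subset selection problem}
asks for $k$ rows whose span nearly contains all the others. The usual benchmark
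is the best rank-$r$ approximation $\Ar$ for some $r\le k$. In the worst case,
the best $k$ rows have squared Frobenius error about $1+r/k$ times that of $\Ar$
when $k\gg r$ \cite{DV06,GS12,BDM14}. A popular way to find a subset quickly is
to compress $A$ with a random embedding and to pivot on the compressed matrix.
This paper proves that one such method attains the optimal factor, even when the
embedding is sparse.

\subsection{Adaptive randomized pivoting}

The \ARP{} algorithm is due to Cortinovis and Kressner \cite{CK24}. In its
sketched form, it draws a random embedding $\Omega\in\R^{n\times k}$, computes
an orthonormal basis $Q$ for the range of $A\Omega$, and runs randomly pivoted
\textsf{QR} on $Q^*$ to obtain a set $S$ of row indices. Three approximations
are built from these rows:
\begin{gather*}
 \Ahat_1:=Q\,Q(S,:)^{-1}A(S,:),\qquad
 \Ahat_2:=A\,A(S,:)^\dagger A(S,:),\\
 \Ahat_{\rm OSID}:=(A\Phi)\bigl(A(S,:)\Phi\bigr)^\dagger A(S,:).
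\end{gather*}
The second is the orthogonal projection of $A$ onto the selected rows. The third
approximates this projection using an independent embedding
$\Phi\in\R^{n\times p}$, as proposed in \cite{DCMP25}. Epperly \cite{Epp25}
calls the corresponding algorithms \textsf{ProjARP} and \textsf{SkARP}, and
these are the two variants he recommends.

The basic guarantee treats $Q$ as fixed \cite[Thm.~2.4]{CK24}. As Epperly
observed, it is equivalent to a theorem of Derezi\'nski and Warmuth on linear
regression \cite[Thm.~5]{DW17}.

\begin{theorem}[Adaptive randomized pivoting]\label{thm:ck}
For any $Q\in\C^{m\times k}$ with orthonormal columns,
\[
 \E\|A-\Ahat_2\|_\F^2\le\E\|A-\Ahat_1\|_\F^2\le(k+1)\|(I-QQ^*)A\|_\F^2 .
\]
The last relation is an equality if every $k\times k$ minor of $Q$ is nonzero.
\end{theorem}

Epperly combines this bound with results on the SparseStack embedding
(Definition~\ref{def:ss}) to analyze the whole algorithm \cite[sec.~6]{Epp25}.

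\begin{theorem}[Previous end-to-end guarantee]\label{thm:epp}
Let $\Omega$ and $\Phi$ be SparseStacks with row sparsity $\zeta$, where $k$,
$p$, and $\zeta$ are sufficiently large constant multiples of $r$, $k$, and
$\log k$. Then each of the three approximations $\Ahat$ satisfies
\[
 \Median\bigl(\|A-\Ahat\|_\F\bigr)\le \mathrm{C}\,r^{1/2}\,\|A-\Ar\|_\F
 \quad\text{for a constant }\mathrm{C}.
\]
\end{theorem}

The factor $r^{1/2}$ comes from the factor $k+1$ in Theorem~\ref{thm:ck}, which
is exact for $\Ahat_1$. In the experiments of \cite{Epp25}, however, $\Ahat_2$
and $\Ahat_{\rm OSID}$ are much more accurate than $\Ahat_1$. That paper also
raises the question of bounds that have small explicit constants and hold with
high probability.

\subsection{Contributions and outline}

Our main result removes the factor $r^{1/2}$ for both recommended variants.

\begin{theorem}[Optimal end-to-end guarantees]\label{thm:main}
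For each $\eta\in(0,1]$, there is a constant $\mathrm{c}=\mathrm{c}(\eta)$ with
the following property. Let $A\in\C^{m\times n}$, fix a rank $r\ge1$, and put
$t:=\|A-\Ar\|_\F^2$. Run \ARP{} with a SparseStack $\Omega\in\R^{n\times k}$ of
row sparsity $\zeta$, where
\begin{equation}\label{eq:hyp}
 k\ge \mathrm{c}\,r\qquad\text{and}\qquad \zeta\ge \mathrm{c}\log k .
\end{equation}
\begin{enumerate}
\item[\rm(a)] \textbf{Expectation.} There is an event $\mathcal{E}$, determined
by $\Omega$ and of probability at least $1-k^{-10}$, such that
\begin{align}
 \E\bigl[(A-\Ahat_2)(A-\Ahat_2)^*\bigm|\mathcal{E}\bigr]
   &\preceq(1+\eta)\frac{t}{k}\,I,\label{eq:matrix}\\
 \E\bigl[\|A-\Ahat_2\|_\F^2\bigm|\mathcal{E}\bigr]
   &\le\Bigl(1+(1+\eta)\frac rk\Bigr)t.\label{eq:mean}
\end{align}
\item[\rm(b)] \textbf{Tail.} For every $\varepsilon>0$,
\[
 \Prob\bigl\{\|A-\Ahat_2\|_\F^2>(1+\varepsilon)t\bigr\}
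 \le(1+\eta)\frac{r}{\varepsilon k}+k^{-10}.
\]
\item[\rm(c)] \textbf{Sketchy \ARP.} Let $\Phi\in\R^{n\times p}$ be an
independent SparseStack with row sparsity $\zeta$ and $p\ge\mathrm{c}\,k$. For
every $\varepsilon>0$,
\[
 \Prob\bigl\{\|A-\Ahat_{\rm OSID}\|_\F^2>(1+\varepsilon)t\bigr\}
 \le\frac1\varepsilon\Bigl((1+\eta)\frac rk+\frac{3k}{p}\Bigr)+2k^{-10}.
\]
\end{enumerate}
\end{theorem}

To compare with Theorem~\ref{thm:epp}, take $\eta=1/4$. Then $\mathrm{c}$ is a
universal constant, and
\begin{align*}
 \Median\bigl(\|A-\Ahat_2\|_\F\bigr)&\le(1+3r/k)^{1/2}\,\|A-\Ar\|_\F,\\
 \Median\bigl(\|A-\Ahat_{\rm OSID}\|_\F\bigr)&\le(1+3r/k+7k/p)^{1/2}\,\|A-\Ar\|_\F .
\end{align*}
The bounds for $\Ahat_2$ are sharp in two senses. First, there are matrices on
which \emph{every} set of $k$ rows has squared error at least $(1+r/k-o(1))t$ as
the dimensions grow \cite{BDM14,GS12}. Second, for each $\varepsilon>0$, the
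probability in part (b) can come arbitrarily close to $r/(r+\varepsilon k)$; see
Appendix~\ref{app:opt}. Thus the constants in the error bound can be made small,
but the error of \ARP{} does not concentrate exponentially.

Several other algorithms achieve squared error $(1+\varepsilon)t$. Guruswami and
Sinop \cite{GS12} obtain the optimal count $k\approx r/\varepsilon$ by volume
sampling from the full matrix $A$, which is expensive. Boutsidis, Drineas, and
Magdon-Ismail \cite{BDM14} use about $2r/\varepsilon$ rows, and the methods of
\cite{BW17,SWZ19} use $O(r/\varepsilon)$ rows in input-sparsity time. These
three methods combine several stages of approximation and sampling. Randomly
pivoted \textsf{QR} applied to $A$ itself also has strong guarantees
\cite{CETW25,Epp26}, at a cost of $O(kmn)$ operations for dense input. By
Theorem~\ref{thm:main}, \ARP{} needs only $(1+\eta)r/\varepsilon$ rows for small
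$\varepsilon$, and it finds them from the single product $A\Omega$. With the
sampler of \cite{Epp25} and $\zeta=O(\log k)$, the expected cost of finding $S$
is
\[
 O\bigl((n+\operatorname{nnz}(A))\log k+mk^2+k^3\log k\bigr).
\]
The recent bounds for \ARP{} in \cite{GX26} and \cite[Thm.~10.12]{EKN26} keep a
factor of at least $k+1$. A better range-finder would not remove the loss:
if $Q$ holds the exact $k$ dominant left singular vectors, then
$\E\|A-\Ahat_2\|_\F^2$ can approach $(r+1)t$ however large $k$ is
(Proposition~\ref{prop:svd}). Our proof therefore has to use the randomness of
the sketch.

Section~\ref{sec:background} collects the results we import.
Section~\ref{sec:operators} develops the main tool, an operator that removes one
column from a determinant. Section~\ref{sec:range} contains the range-finder
estimates. Section~\ref{sec:end} proves parts (a) and (b) of
Theorem~\ref{thm:main}, and section~\ref{sec:sk} proves part (c).

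\section{Volume sampling and sparse embeddings}\label{sec:background}

We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean or operator norm.

\begin{definition}[Volume sampling]
Let $Y\in\C^{N\times s}$ have full column rank. The distribution $\VS(Y)$ gives
each $s$-element set $T\subseteq[N]$ the probability
$|\det Y(T,:)|^2/\det(Y^*Y)$.
\end{definition}

This distribution is the determinantal point process whose kernel is the
orthoprojector $P$ onto $\range(Y)$. That is, the sample contains a fixed set
$T_0$ with probability $\det P(T_0,T_0)$. Given $\Omega$, the output of \ARP{}
satisfies $S\sim\VS(Q)$ \cite{HKPV06,CK24,Epp25}. If $A\Omega$ is rank
deficient, then $Q$ has fewer than $k$ columns and $S$ has fewer than $k$
elements. We need the following theorem of Lyons \cite[Thm.~6.2]{Lyo03}.

\begin{theorem}[Monotonicity]\label{thm:lyons}
Let $T_1\sim\VS(Y_1)$ and $T_2\sim\VS(Y_2)$, where
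$\range(Y_1)\subseteq\range(Y_2)$. If the real function $\varphi$ is
nonincreasing with respect to set inclusion, then
$\E\varphi(T_2)\le\E\varphi(T_1)$.
\end{theorem}

The embedding we study was introduced by Kane and Nelson \cite{KN14}; the name
is from \cite{CEMT25}.

\begin{definition}[SparseStack]\label{def:ss}
Suppose $\zeta$ divides $k$, and split $[k]$ into $\zeta$ blocks of equal size.
For each $j\in[n]$, form a set $N_j\subseteq[k]$ by drawing one uniformly random
element from each block. A \emph{SparseStack} $\Omega\in\R^{n\times k}$ has
entries $\Omega(j,\ell)=\zeta^{-1/2}\varrho_{j\ell}$ for $\ell\in N_j$ and zeros
elsewhere. The $\varrho_{j\ell}$ are uniform signs, and all choices are
independent. We call $(N_1,\dots,N_n)$ the \emph{pattern} of $\Omega$.
\end{definition}

Heidary's proof of the Nelson--Nguyen conjecture establishes the following
moment bound \cite[Props.~2.2 and~6.5, sec.~7.1]{Hei26}. His argument covers
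blocks of size at least two. For blocks of size one, the embedding is a dense
sign matrix and the bound follows from \cite[Thm.~4.6.1]{Ver18}.

\begin{theorem}[SparseStack moments]\label{thm:ose}
Let $\Phi\in\R^{n\times p}$ be a SparseStack with row sparsity $\zeta$, and let
$U\in\R^{n\times d}$ have orthonormal columns. For a universal constant
$\mathrm{C}_0$ and all integers $q\ge1$,
\[
 \E\|U^*\Phi\Phi^*U-I\|^{2q}\le d\,\Bigl[\mathrm{C}_0\Bigl(
 \sqrt{\tfrac{d+q}{p}}+\tfrac{d+q}{p}+\tfrac q\zeta\Bigr)\Bigr]^{2q}.
\]
\end{theorem}

\begin{corollary}\label{cor:ose}
There is a universal constant $\mathrm{C}_1\ge1$ with the following property.
Let $V\in\C^{n\times d}$ have orthonormal columns, and suppose that
$k\ge\max\{d,2\}$, $p\ge\mathrm{C}_1d$, and $\zeta\ge\mathrm{C}_1\log k$. Then
$\Xi:=V^*\Phi\Phi^*V-I$ satisfies
\[
 \Prob\{\|\Xi\|>1/8\}\le k^{-15}\qquad\text{and}\qquad
 \E(\|\Xi\|-1/8)_+\le k^{-15}.
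\]
\end{corollary}

\begin{proof}
The range of $V$ lies in the complex span of at most $2d$ real orthonormal
vectors. Apply Theorem~\ref{thm:ose} to these vectors with
$q=\lceil9\log k\rceil$, and note that $p\ge\zeta$. For large $\mathrm{C}_1$, we
get $\E(8\|\Xi\|)^{2q}\le2d\,\mathrm{e}^{-2q}\le k^{-15}$, which implies both
claims.
\end{proof}

\section{Sparse sketches and anticommuting operators}\label{sec:operators}

The classical analysis of volume sampling writes the distance from a vector to
the selected rows as a ratio of two determinants whose orders differ by one
\cite{DRVW06,GS12}. For \ARP, the distances belong to $A$ while the determinants
belong to $A\Omega$. We will connect the two with an operator that removes one
column of the sketch by averaging over its signs. This operator is a sum of $k$
terms, one per column. Bounding the sum by the triangle inequality would cost a
factor $k$ in the squared error. We avoid this cost by showing that the terms
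nearly anticommute.

The construction is modeled on fermionic annihilation operators
\cite[sec.~5.2]{BR97} and on the exterior algebra approach to determinantal
measures in \cite{Lyo03}. Here the coefficients must depend on which columns are
present, so the usual anticommutation relations hold only approximately.

\subsection{Removing a column}

Throughout this section, the pattern is fixed and only the signs are random. Let
$R_\ell:=\{j:\ell\in N_j\}$ be the support of column $\ell$. For $u\in\C^n$, let
$u^\ell$ be the vector that agrees with $u$ on $R_\ell$ and vanishes elsewhere.
Since $|N_j|=\zeta$,
\begin{equation}\label{eq:count}
 \sum_\ell\|u^\ell\|^2=\zeta\|u\|^2,\qquad
 \sum_{\ell,\ell'}\|(u^{\ell'})^\ell\|^2=\zeta^2\|u\|^2 .
\end{equation}

Let $\mathcal{H}$ be the space of families $\psi=(\psi_J)_{J\subseteq[k]}$ in
which $\psi_J$ is a complex function of the signs in the columns indexed by $J$.
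It is a finite-dimensional Hilbert space with
$\|\psi\|^2:=\sum_J\E|\psi_J|^2$. We abbreviate $J\cup\{\ell\}$ and
$J\setminus\{\ell\}$ as $J+\ell$ and $J-\ell$. Let $\E_\ell$ average over the
signs in column $\ell$, and put $\sgn(\ell,J):=(-1)^{|\{i\in J:\,i<\ell\}|}$.
For $\ell\in N_j$, define an operator $a_{j\ell}$ on $\mathcal{H}$, with adjoint
$a_{j\ell}^*$, by
\[
 (a_{j\ell}\psi)_J=\one\{\ell\notin J\}\sgn(\ell,J)\,
   \E_\ell[\varrho_{j\ell}\psi_{J+\ell}],\qquad
 (a_{j\ell}^*\psi)_J=\one\{\ell\in J\}\sgn(\ell,J)\,\varrho_{j\ell}\psi_{J-\ell}.
\]
Let $F_j(J):=|N_j\setminus J|$ count the nonzeros of row $j$ outside the columns
$J$. For a bounded function $\gamma:\mathbb{Z}\to\R$, the operator $\gamma(F_j)$
multiplies $\psi_J$ by $\gamma(F_j(J))$. The operators we need are
\[
 X_\ell[\gamma,u]:=\zeta^{-1/2}\sum_{j\in R_\ell}u_j\,\gamma(F_j)\,a_{j\ell},
 \qquad D[\gamma,u]:=\sum_{\ell=1}^kX_\ell[\gamma,u].
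\]
We drop the arguments $[\gamma,u]$ when they are clear.

For $\ell\notin J$, we have $(X_\ell\psi)_J=\pm\E_\ell[z\,\psi_{J+\ell}]$ with
$z=\zeta^{-1/2}\sum_{j\in R_\ell}u_j\gamma(F_j(J))\varrho_{j\ell}$. The
Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:single}
 \|X_\ell\psi\|^2\le\zeta^{-1}\|\gamma\|_\infty^2\|u^\ell\|^2
 \sum_{J\ni\ell}\E|\psi_J|^2 .
\end{equation}
Moreover, $X_\ell X_\ell^*$ multiplies $\psi_J$ by
$\one\{\ell\notin J\}\,\E|z|^2$. Summing over $\ell$,
\begin{equation}\label{eq:beta}
 \sum_\ell X_\ell X_\ell^*=\sum_j|u_j|^2\,\frac{F_j}{\zeta}\,\gamma(F_j)^2
 \preceq\beta(\gamma)\|u\|^2I,
 \qquad\beta(\gamma):=\max_{0\le i\le\zeta}\frac i\zeta\,\gamma(i)^2 .
\end{equation}
Write $\nabla\gamma(i):=\gamma(i-1)-\gamma(i)$. We say that $\gamma$ is
\emph{$L$-smooth} if $\|\nabla^q\gamma\|_\infty\le L\zeta^{-q}$ for $q=0,1,2$.

\begin{lemma}[Approximate anticommutation]\label{lem:car}
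If $\gamma$ is $L$-smooth and $\|u\|=1$, then $\|D\|\le4L$ and
\[
 \|D\psi\|^2\le\Bigl(\beta(\gamma)+\frac{13L^2}{\sqrt\zeta}\Bigr)\|\psi\|^2
 +\sum_\ell\|X_\ell\psi\|^2\qquad\text{for all }\psi\in\mathcal{H}.
\]
\end{lemma}

\begin{proof}
To begin, let $\gamma$ be any bounded function, and put
$K(\gamma):=\sup_{\|u\|=1}\|D[\gamma,u]\|$. For $\ell\ne\ell'$, the definitions
give
\[
 a_{j\ell}a_{j'\ell'}^*=-a_{j'\ell'}^*a_{j\ell},\qquad
 \gamma(F_j)\,a_{j'\ell'}^*=a_{j'\ell'}^*\,\gamma(F_j-\one\{j\in R_{\ell'}\}).
\]
The minus sign appears because exactly one of $\ell<\ell'$ and $\ell'<\ell$
holds. Using these identities and the adjoint of the second one,
\[
 \bigl[\gamma(F_j)a_{j\ell}\bigr]\bigl[\gamma(F_{j'})a_{j'\ell'}\bigr]^*
 =-\bigl[\gamma(F_{j'}-\one\{j'\in R_\ell\})\,a_{j'\ell'}\bigr]^*
   \bigl[\gamma(F_j-\one\{j\in R_{\ell'}\})\,a_{j\ell}\bigr].
\]
Multiply by $u_j\overline{u_{j'}}/\zeta$ and sum over $j\in R_\ell$ and
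$j'\in R_{\ell'}$. With $Z_{\ell\ell'}:=X_\ell[\nabla\gamma,u^{\ell'}]$, the
result is
\[
 X_\ell X_{\ell'}^*=-(X_{\ell'}+Z_{\ell'\ell})^*(X_\ell+Z_{\ell\ell'})
 \qquad(\ell\ne\ell').
\]
Consequently,
\begin{equation}\label{eq:anticomm}
 DD^*+D^*D=\sum_\ell(X_\ell X_\ell^*+X_\ell^*X_\ell)-\Lambda,
\end{equation}
where
\[
 \Lambda:=\sum_{\ell\ne\ell'}\bigl(X_{\ell'}^*Z_{\ell\ell'}
   +Z_{\ell'\ell}^*X_\ell+Z_{\ell'\ell}^*Z_{\ell\ell'}\bigr).
\]
For fixed $\ell'$, the sum
$\sum_{\ell\ne\ell'}Z_{\ell\ell'}=D[\nabla\gamma,u^{\ell'}]-Z_{\ell'\ell'}$ has
norm at most
$(K(\nabla\gamma)+\zeta^{-1/2}\|\nabla\gamma\|_\infty)\|u^{\ell'}\|$. This
controls the first group of terms in $\Lambda$, and the second group is the
adjoint of the first. We bound the third group term by term. By
\eqref{eq:count} and \eqref{eq:single},
\begin{equation}\label{eq:Lambda}
 \|\Lambda\|\le\lambda(\gamma):=
 2\|\gamma\|_\infty\bigl(\sqrt\zeta\,K(\nabla\gamma)+\|\nabla\gamma\|_\infty\bigr)
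 +\zeta\|\nabla\gamma\|_\infty^2 .
\end{equation}
The same two facts give $\sum_\ell\|X_\ell\|^2\le\|\gamma\|_\infty^2$, so
\eqref{eq:anticomm} yields the recursion
\begin{equation}\label{eq:rec}
 K(\gamma)^2\le2\|\gamma\|_\infty^2+\lambda(\gamma).
\end{equation}

We apply \eqref{eq:rec} three times. Let $K_*$ be the supremum of $K(\gamma)$
over $\|\gamma\|_\infty\le1$; it is finite by \eqref{eq:single}. Since
$\|\nabla\gamma\|_\infty\le2\|\gamma\|_\infty$, we have
$K_*^2\le10\zeta+4\sqrt\zeta K_*$, and so $K_*\le6\sqrt\zeta$. Now let $\gamma$
be $L$-smooth. Then $K(\nabla^2\gamma)\le6L\zeta^{-3/2}$, and \eqref{eq:rec}
applied to $\nabla\gamma$ gives $K(\nabla\gamma)^2\le17L^2/\zeta^2$. Hence
$K(\nabla\gamma)\le5L/\zeta$ and $\lambda(\gamma)\le13L^2/\sqrt\zeta$. A last
application gives $K(\gamma)^2\le15L^2$, which proves the first claim. The
second follows from \eqref{eq:beta}, \eqref{eq:anticomm}, \eqref{eq:Lambda}, and
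$DD^*\succeq0$.
\end{proof}

\subsection{Weighted bounds}

Volume sampling probabilities have a random denominator, so we need weighted
norms. A \emph{weight} is a nonnegative element $f\in\mathcal{H}$, and
$\|\psi\|_f^2:=\sum_J\E[f_J|\psi_J|^2]$. We say that $g$ \emph{covers} $f$ if
$g_{J+\ell}\ge f_J$ for all $J$, all $\ell\notin J$, and all values of the
signs.

\begin{lemma}[Weighted bounds]\label{lem:weighted}
Let $\gamma$ be $L$-smooth, and let the weight $g$ cover the weight $f$.
\begin{enumerate}
\item[\rm(a)] For all $u$ and $\psi$, we have
$\|D\psi\|_f\le4L\|u\|\,\|\psi\|_g$.
\item[\rm(b)] Let $f^1,\dots,f^k,h$ be weights such that
$|g_J-f^\ell_{J-\ell}|\le h_J$ whenever $\ell\in J$. If $\|u\|=1$, then
\[
 \|D\psi\|_f^2\le\Bigl(\beta(\gamma)+\frac{13L^2}{\sqrt\zeta}\Bigr)\|\psi\|_g^2
 +2\sum_\ell\|X_\ell\psi\|_{f^\ell}^2+2L^2\|\psi\|_h^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
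For $s>0$, define $\psi^s_J:=\one\{g_J>s\}\psi_J$. If $f_J>s$, then
$g_{J+\ell}>s$ for each $\ell\notin J$ and each value of the signs in column
$\ell$. In that case $(D\psi)_J=(D\psi^s)_J$. Integrating over $s$,
\begin{equation}\label{eq:layers}
 \|D\psi\|_f^2\le\int_0^\infty\|D\psi^s\|^2\,\mathrm{d}s,\qquad
 \int_0^\infty\|\psi^s\|^2\,\mathrm{d}s=\|\psi\|_g^2 .
\end{equation}
Part (a) now follows from Lemma~\ref{lem:car} and linearity in $u$.

For part (b), fix $\ell$. Put
$\phi^s_J:=(\one\{g_J>s\}-\one\{f^\ell_{J-\ell}>s\})\psi_J$ if $\ell\in J$, and
$\phi^s_J:=0$ otherwise. Since $f^\ell_{J-\ell}$ does not depend on column
$\ell$,
\[
 (X_\ell\psi^s)_J=\one\{f^\ell_J>s\}(X_\ell\psi)_J+(X_\ell\phi^s)_J .
\]
Also, $\int_0^\infty|\phi^s_J|^2\,\mathrm{d}s\le h_J|\psi_J|^2$. By
\eqref{eq:single},
\[
 \int_0^\infty\|X_\ell\psi^s\|^2\,\mathrm{d}s
 \le2\|X_\ell\psi\|_{f^\ell}^2+2L^2\zeta^{-1}\|u^\ell\|^2\|\psi\|_h^2 .
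\]
Sum over $\ell$ using \eqref{eq:count}, and combine with \eqref{eq:layers} and
the second bound of Lemma~\ref{lem:car}.
\end{proof}

\section{Range-finding with a thinned sketch}\label{sec:range}

The operator $D$ uses the columns outside $J$, so the analysis must hold some
columns in reserve. We also regularize the sketch so that no Gram determinant
vanishes. Both changes occur only in the proof, and Theorem~\ref{thm:lyons} will
transfer the result back to \ARP.

In this section and the next, fix $\nu\in(0,1/8]$ and assume \eqref{eq:hyp} with
$\mathrm{c}$ sufficiently large in terms of $\nu$. Until the proof of
Theorem~\ref{thm:main}, assume also that $t>0$. Define
\[
 \tau:=\frac{\nu t}{k},\qquad
 \Atil:=\begin{bmatrix}A\\0\end{bmatrix}\in\C^{(m+k)\times n},\qquad
 Y:=\begin{bmatrix}A\Omega\\\sqrt\tau\,I_k\end{bmatrix}\in\C^{(m+k)\times k}.
\]
Let $y_\ell$ and $\omega_\ell$ be the columns of $Y$ and $\Omega$. For
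$J\subseteq[k]$, put $Y_J:=Y(:,J)$ and $\Omega_J:=\Omega(:,J)$, let $P_J$ be the
orthoprojector onto $\range(Y_J)$, and set
\[
 v_J:=\det(Y_J^*Y_J)>0,\qquad G_J:=\Atil^*(I-P_J)\Atil .
\]
Empty determinants equal one. The vector
$y_\ell-\Atil\omega_\ell=\sqrt\tau\,e_{m+\ell}$ is orthogonal to the range of
$\Atil$ and to the other columns of $Y$. Therefore, for $\ell\in J$,
\begin{equation}\label{eq:delta}
 \delta_{J,\ell}:=\frac{v_J}{v_{J-\ell}}=\|(I-P_{J-\ell})y_\ell\|^2
 =\tau+\omega_\ell^*G_{J-\ell}\,\omega_\ell .
\end{equation}
Finally, let $J_\star\subseteq[k]$ contain each index independently with
probability $1-\nu$, independently of $\Omega$ and $S$.

The next lemma combines the structural bound of \cite[Thm.~9.1]{HMT11} with a
splitting of the spectrum into blocks, as in \cite{CNW16}.

\begin{lemma}[Spectral error]\label{lem:range}
There is a universal constant $\mathrm{C}_2$ such that
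$\mu:=\mathrm{C}_2t/k$ satisfies $\Prob\{\|G_{J_\star}\|>\mu\}\le k^{-13}$.
\end{lemma}

\begin{proof}
Write $J=J_\star$ and $d:=\lfloor k/\mathrm{C}_1\rfloor\ge2r$. List the $n$
right singular vectors of $A$ in order of decreasing singular value $\sigma_i$,
and split them into blocks $V_0,V_1,\dots$ of $d$ vectors; the last may be
shorter. Put $V:=V_0$ and $E:=\Atil(I-VV^*)$. For $i\ge1$, the value
$\sigma_{id+1}$ is at most each of the $d-r$ singular values with index in
$((i-1)d+r,\,id]$. Hence
\[
 \|E\|^2\le\Sigma:=\sum_{i\ge1}\sigma_{id+1}^2\le\frac{t}{d-r}\le\frac{2t}{d}.
\]
Let $\Xi_i:=V_i^*\Omega\Omega^*V_i-I$. From
$E^*E\preceq\sum_{i\ge1}\sigma_{id+1}^2V_iV_i^*$, we obtain
\[
 \|E\Omega\|^2\le\tfrac98\Sigma+\sum_{i\ge1}\sigma_{id+1}^2(\|\Xi_i\|-1/8)_+ .
\]
By Corollary~\ref{cor:ose} and Markov's inequality, $\|E\Omega\|^2\le2\Sigma$
except with probability $2k^{-15}$.

Next, let $\Xi'$ be the average of $\Xi_0$ over the signs in the columns outside
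$J$. Averaging replaces $\sum_{\ell\notin J}\omega_\ell\omega_\ell^*$ by its
diagonal, so
\[
 V^*\Omega_J\Omega_J^*V=I+\Xi'-V^*\diag\bigl(F_j(J)/\zeta\bigr)V .
\]
Jensen's inequality gives $\E(\|\Xi'\|-1/8)_+\le k^{-15}$, so $\|\Xi'\|\le1/4$
except with probability $8k^{-15}$. The last matrix in the display has norm at
most
\[
 \tfrac14+\sum_j\one\{F_j(J)>\zeta/4\}\,\|V(j,:)\|^2 .
\]
Each $F_j(J)$ is $\operatorname{Binomial}(\zeta,\nu)$. By Hoeffding's
inequality, the sum has mean at most $d\,\mathrm{e}^{-\zeta/32}$, so it is at
most $1/4$ except with probability $k^{-15}$.

Thus, except with probability $11k^{-15}\le k^{-13}$, we have both
$\|E\Omega\|^2\le2\Sigma$ and $V^*\Omega_J\Omega_J^*V\succeq I/4$. On this
event,
\[
 \Atil-Y_J(V^*\Omega_J)^\dagger V^*
 =E-\Bigl(E\Omega_J+\sqrt\tau\begin{bmatrix}0\\I_k(:,J)\end{bmatrix}\Bigr)
 (V^*\Omega_J)^\dagger V^* .
\]
Multiplying the left side by $I-P_J$ gives $(I-P_J)\Atil$, and the two terms on
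the right have orthogonal row spaces. We conclude that
\[
 \|G_J\|\le\|E\|^2+4(\|E\Omega\|^2+\tau)\le9\Sigma+4\tau
 \le\frac{18t}{d}+\frac tk\le\frac{\mathrm{C}_2t}{k}.\qedhere
\]
\end{proof}

Call a set $J$ \emph{good} if $\|G_J\|\le\mu$, and \emph{bad} otherwise. This
property depends only on $\Omega_J$. All good sets obey one deterministic bound.

\begin{lemma}[A common upper bound]\label{lem:B}
There is a nonrandom matrix $B\succeq0$ with $\|B\|\le2\mu/\nu$ and
$\tr B\le(1+2\nu)t$ such that $G_J\preceq B$ whenever $J$ is good.
\end{lemma}

\begin{proof}
Let $B:=(1+\nu)\min\{A^*A,\mu/\nu\}$, where the minimum is applied to each
eigenvalue. Then $\tr B\le(1+\nu)(t+r\mu/\nu)\le(1+2\nu)t$, because
$k\ge\mathrm{c}r$. Split any vector as $w=w_1+w_2$, where $w_1$ is its
projection onto the eigenvectors of $A^*A$ with eigenvalue above $\mu/\nu$. If
$J$ is good, then
\[
 w^*G_Jw\le\bigl(\sqrt\mu\,\|w_1\|+\|Aw_2\|\bigr)^2
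 \le(1+1/\nu)\mu\|w_1\|^2+(1+\nu)\|Aw_2\|^2=w^*Bw.\qedhere
\]
\end{proof}

Call the pattern \emph{regular} if
\begin{equation}\label{eq:regular}
 \max_\ell\frac1\zeta\sum_{j\in R_\ell}B(j,j)\le(1+3\nu)\frac tk
 \qquad\text{and}\qquad
 \Prob\{J_\star\text{ is bad}\mid\text{pattern}\}\le k^{-2}.
\end{equation}

\begin{lemma}[Most patterns are regular]\label{lem:regular}
The pattern is regular with probability at least $1-2k^{-11}$.
\end{lemma}

\begin{proof}
Each row belongs to $R_\ell$ independently with probability $\zeta/k$. Thus
$\frac kt\sum_{j\in R_\ell}B(j,j)$ is a sum of independent variables in
$[0,2\mathrm{C}_2/\nu]$ with mean at most $(1+2\nu)\zeta$. By Bernstein's
inequality, it exceeds $(1+3\nu)\zeta$ with probability at most
$\exp(-\nu^3\zeta/(6\mathrm{C}_2))\le k^{-12}$. Take a union bound over $\ell$.
The second condition fails with probability at most $k^{-11}$ by
Lemma~\ref{lem:range} and Markov's inequality.
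\end{proof}

\section{End-to-end guarantees}\label{sec:end}

We now bound the error one direction at a time. Fix a unit vector $x\in\C^m$.
For $T\subseteq[m+k]$, define
\[
 \Pi_T:=\Atil(T,:)^\dagger\Atil(T,:),\qquad\rho(T):=\|x^*A(I-\Pi_T)\| .
\]
The function $\rho$ is nonincreasing, it depends only on $T\cap[m]$, and
$\rho(S)=\|x^*(A-\Ahat_2)\|$. Below, $\mathrm{C}_\nu$ denotes a constant that
depends only on $\nu$ and may change from line to line.

\begin{proposition}[Error in one direction]\label{prop:direction}
For every regular pattern,
\[
 \E\bigl[\one\{J_\star\text{ is good}\}\,\rho(S)^2\bigm|\text{pattern}\bigr]
 \le\Biggl(\frac{1+4\nu}{(1-\nu)(1-2\nu)}
 +\mathrm{C}_\nu\sqrt{\frac{\log k}{\zeta}}\Biggr)\frac tk .
\]
\end{proposition}

\begin{proof}
All expectations in this proof are conditional on the pattern. Write
\[
 \pi_J:=\Prob\{J_\star=J\},\qquad\theta:=\frac{\nu}{1-\nu},\qquad
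 M:=(1+4\nu)\frac tk,\qquad f_J:=\frac{\pi_J}{v_J}\one\{J\text{ is good}\}.
\]
Note that $\pi_{J-\ell}=\theta\pi_J$ for $\ell\in J$, and that $M/\tau\le2/\nu$.

\medskip\noindent\textit{Step 1: Express the error with determinants.}
Let $\tilde x\in\C^{m+k}$ be $x$ padded with zeros. For a matrix $Z$ with $m+k$
rows, define
\[
 \operatorname{det}_T(Z):=\det\begin{bmatrix}\tilde x^*Z\\Z(T,:)\end{bmatrix}
\]
if $Z$ has $|T|+1$ columns, and $\operatorname{det}_T(Z):=0$ otherwise. The
Cauchy--Binet formula and the matrix determinant lemma give
\begin{equation}\label{eq:cb}
 \sum_T|\operatorname{det}_T(Z)|^2
 =\det(Z^*Z+Z^*\tilde x\tilde x^*Z)-\det(Z^*Z)
 =\det(Z^*Z)\,\tilde x^*ZZ^\dagger\tilde x\le\det(Z^*Z).
\end{equation}
(All terms vanish if the columns of $Z$ are dependent.) Define elements of
$\mathcal{H}$ by
\[
 \psi^T_J:=\operatorname{det}_T(Y_J),\qquad
 \Delta^T_J(w):=\operatorname{det}_T\bigl([\,\Atil w\ \ Y_J\,]\bigr)
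 \quad\text{for }w\in\C^n .
\]
The second is linear in $w$. By \eqref{eq:cb},
\begin{equation}\label{eq:sums}
 \sum_T|\psi^T_J|^2\le v_J,\qquad
 \sum_T|\Delta^T_J(e_j)|^2\le v_J\,G_J(j,j).
\end{equation}

From now on, sums over $T$ are restricted to sets with $\rho(T)>0$. For such a
set, $u_T:=(I-\Pi_T)A^*x/\rho(T)$ is a nonrandom unit vector with
$\Atil(T,:)u_T=0$ and $x^*Au_T=\rho(T)$. Expanding along the first column,
\[
 \Delta^T_J(u_T)=\rho(T)\det Y(T,J)\qquad\text{when }|J|=|T|.
\]
The range of $Y_J$ lies in the range of $\diag(Q,I_k)$, and
$S\cup\{m+1,\dots,m+k\}$ is a volume sample from the latter matrix. Hence
Theorem~\ref{thm:lyons} gives, for each $J$,
\[
 \E[\rho(S)^2\mid\Omega]\le\sum_{|T|=|J|}\rho(T)^2\,\frac{|\det Y(T,J)|^2}{v_J}.
\]
Multiply by $\pi_J\one\{J\text{ is good}\}$, sum over $J$, and take
expectations:
\begin{equation}\label{eq:reduction}
 \E\bigl[\one\{J_\star\text{ is good}\}\rho(S)^2\bigr]
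 \le\sum_T\|\Delta^T(u_T)\|_f^2 .
\end{equation}

\medskip\noindent\textit{Step 2: Recover $\Delta^T$ from $\psi^T$.}
For $\ell\notin J$, moving column $\ell$ to the front shows that
$\sgn(\ell,J)\psi^T_{J+\ell}=\operatorname{det}_T([\,y_\ell\ \ Y_J\,])$. This
expression is linear in $y_\ell$, and
$\E_\ell[\varrho_{j\ell}y_\ell]=\zeta^{-1/2}\Atil e_j$ for $j\in R_\ell$.
Therefore, for any $\gamma$ and $w$,
\begin{align}
 (X_\ell[\gamma,w]\psi^T)_J
 &=\frac{\one\{\ell\notin J\}}{\zeta}\sum_{j\in R_\ell}
   w_j\,\gamma(F_j(J))\,\Delta^T_J(e_j),\label{eq:Xpsi}\\
 (D[\gamma,w]\psi^T)_J
 &=\sum_{j=1}^nw_j\,\frac{F_j(J)}{\zeta}\,\gamma(F_j(J))\,\Delta^T_J(e_j).
   \label{eq:Dpsi}
\end{align}
The choice $\gamma(i)=\zeta/i$ would make the last sum equal to $\Delta^T_J(w)$,
but it is singular at zero, so we truncate it. Fix an infinitely differentiable
function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,(1-2\nu)\nu]$ and equals
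$1$ on $[(1-\nu)\nu,\infty)$. Define
\[
 \gamma_1(i):=\frac{\chi(i/\zeta)}{i/\zeta},\qquad
 \gamma_2(i):=\frac{\chi(i/\zeta)}{(i/\zeta)^2},
\]
with value zero at $i=0$. The functions $\chi(s)/s$ and $\chi(s)/s^2$ and their
first two derivatives are bounded. Thus $\gamma_1$ and $\gamma_2$ are $L$-smooth
for some $L=L(\nu)$. Furthermore,
\begin{equation}\label{eq:beta1}
 \beta(\gamma_1)\le\frac1{(1-2\nu)\nu}.
\end{equation}
Put $D_T:=D[\gamma_1,u_T]$. By \eqref{eq:Dpsi} and the Cauchy--Schwarz
inequality,
\[
 |\Delta^T_J(u_T)-(D_T\psi^T)_J|^2
 \le\sum_j\one\{F_j(J)<(1-\nu)\nu\zeta\}\,|\Delta^T_J(e_j)|^2 .
\]
Now use \eqref{eq:sums}, Lemma~\ref{lem:B}, and the Chernoff bound for
$F_j(J_\star)\sim\operatorname{Binomial}(\zeta,\nu)$:
\begin{equation}\label{eq:defect}
 \sum_T\|\Delta^T(u_T)-D_T\psi^T\|_f^2
 \le\sum_jB(j,j)\,\Prob\{F_j(J_\star)<(1-\nu)\nu\zeta\}
 \le2t\,\mathrm{e}^{-\nu^3\zeta/2}\le\frac{t}{k^2}.
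\end{equation}

\medskip\noindent\textit{Step 3: Choose the weights.}
For $\ell\in J$, let $\bar\delta_{J,\ell}:=\E_\ell\,\delta_{J,\ell}$. By
\eqref{eq:delta},
\[
 \bar\delta_{J,\ell}=\tau+\frac1\zeta\sum_{j\in R_\ell}G_{J-\ell}(j,j)\ge\tau .
\]
If $J-\ell$ is good, then Lemma~\ref{lem:B} and \eqref{eq:regular} give
$\bar\delta_{J,\ell}\le M$. Define $\xi_\emptyset:=0$ and
\[
 \xi_J:=\max_{\ell\in J}\,\one\{J-\ell\text{ is good}\}\,
 |\delta_{J,\ell}-\bar\delta_{J,\ell}| .
\]
To bound $\xi_J$, fix the signs in the columns of a good set $J-\ell$. Then
$\delta_{J,\ell}-\bar\delta_{J,\ell}$ is a centered quadratic form in the signs
of column $\ell$. Its matrix
$H:=\zeta^{-1}\operatorname{Re}G_{J-\ell}(R_\ell,R_\ell)$ is positive
semidefinite, with $\|H\|\le\mu/\zeta$ and
$\|H\|_\F^2\le\|H\|\tr H\le M\mu/\zeta$. By the Hanson--Wright inequality
\cite{RV13}, its magnitude exceeds $s$ with probability at most
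$2\exp(-\mathrm{c}_0\min\{s^2/\|H\|_\F^2,\,s/\|H\|\})$, where $\mathrm{c}_0>0$
is universal. Taking a union bound over $\ell$ and integrating in $s$, we obtain
\begin{equation}\label{eq:xi}
 \E\,\xi_J\le\mathrm{C}_\nu\sqrt{\frac{\log k}{\zeta}}\cdot\frac tk
 \qquad\text{for every }J .
\end{equation}

Define the weights
\begin{gather*}
 g_J:=\frac{\theta\pi_J}{v_J}(M+\xi_J),\qquad
 h_J:=\frac{\theta\pi_J}{v_J}\Bigl(\bigl(1+\tfrac2\nu\bigr)\xi_J
   +M\sum_{\ell\in J}\one\{J-\ell\text{ is bad}\}\Bigr),\\
 f^\ell_J:=\frac{M}{\bar\delta_{J+\ell,\ell}}\,f_J\ \text{ if }\ell\notin J,
 \qquad f^\ell_J:=0\ \text{ if }\ell\in J .
\end{gather*}
The last of these is a weight because $\bar\delta_{J+\ell,\ell}$ does not depend
on the signs in column $\ell$. It satisfies $f^\ell\le(2/\nu)f$. For
$\ell\in J$, we have
\[
 f_{J-\ell}=\frac{\theta\pi_J}{v_J}\one\{J-\ell\text{ is good}\}\,\delta_{J,\ell},
 \qquad
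 f^\ell_{J-\ell}=\frac{\theta\pi_J}{v_J}\one\{J-\ell\text{ is good}\}\,
 M\frac{\delta_{J,\ell}}{\bar\delta_{J,\ell}} .
\]
When $J-\ell$ is good, $\delta_{J,\ell}\le M+\xi_J$ and
$|M-M\delta_{J,\ell}/\bar\delta_{J,\ell}|\le(2/\nu)\xi_J$. It follows that $g$
covers $f$ and that $|g_J-f^\ell_{J-\ell}|\le h_J$, as Lemma~\ref{lem:weighted}
requires.

\medskip\noindent\textit{Step 4: Apply the weighted bounds.}
Since $(i/\zeta)\gamma_2(i)=\gamma_1(i)$, comparing \eqref{eq:Xpsi} with
\eqref{eq:Dpsi} shows that
\[
 (X_\ell[\gamma_1,u_T]\psi^T)_J
 =\frac{\one\{\ell\notin J\}}{\zeta}\,(D[\gamma_2,u_T^\ell]\psi^T)_J .
\]
By Lemma~\ref{lem:weighted}(a) and \eqref{eq:count},
\[
 \sum_\ell\|X_\ell[\gamma_1,u_T]\psi^T\|_{f^\ell}^2
 \le\frac2\nu\cdot\frac{16L^2}{\zeta^2}\sum_\ell\|u_T^\ell\|^2\,\|\psi^T\|_g^2
 =\frac{32L^2}{\nu\zeta}\|\psi^T\|_g^2 .
\]
Insert this bound and \eqref{eq:beta1} into Lemma~\ref{lem:weighted}(b):
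\begin{equation}\label{eq:perT}
 \|D_T\psi^T\|_f^2
 \le\Bigl(\frac1{(1-2\nu)\nu}+\frac{\mathrm{C}_\nu}{\sqrt\zeta}\Bigr)
 \|\psi^T\|_g^2+2L^2\|\psi^T\|_h^2 .
\end{equation}
When we sum over $T$, the first bound in \eqref{eq:sums} cancels the
denominators $v_J$. By \eqref{eq:regular},
\[
 \sum_J\theta\pi_J\sum_{\ell\in J}\Prob\{J-\ell\text{ is bad}\}
 \le k\,\Prob\{J_\star\text{ is bad}\}\le k^{-1}.
\]
Write $\kappa:=\sqrt{(\log k)/\zeta}$. Since $\log k\le\zeta\le k$, we have
$k^{-1/2}\le\zeta^{-1/2}\le\kappa\le1$. Together with \eqref{eq:xi}, these
observations give
\[
 \sum_T\|\psi^T\|_g^2\le\theta M+\mathrm{C}_\nu\kappa\frac tk,\qquad
 \sum_T\|\psi^T\|_h^2\le\mathrm{C}_\nu\kappa\frac tk .
\]
Hence \eqref{eq:perT} yields
\[
 \sum_T\|D_T\psi^T\|_f^2
 \le\Bigl(\frac{1+4\nu}{(1-\nu)(1-2\nu)}+\mathrm{C}_\nu\kappa\Bigr)\frac tk .
\]
Combine this bound with \eqref{eq:defect} by Minkowski's inequality, and
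substitute into \eqref{eq:reduction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
If $t=0$, let $\mathcal{E}$ be the event that $A\Omega$ has the same rank as
$A$. It has probability at least $1-k^{-15}$ by Corollary~\ref{cor:ose}. On this
event, $A=QQ^*A$, so $\Ahat_2=\Ahat_1=A$ and \eqref{eq:matrix} holds.

If $t>0$, let $\mathcal{E}$ be the event that the pattern is regular and
$\Prob\{J_\star\text{ is bad}\mid\Omega\}\le k^{-2}$. This event does not depend
on $x$. By Lemmas~\ref{lem:range} and~\ref{lem:regular} and Markov's inequality,
it fails with probability at most $3k^{-11}\le k^{-10}$. Since $J_\star$ is
independent of $(\Omega,S)$,
\[
 (1-k^{-2})\,\E[\one_{\mathcal{E}}\,\rho(S)^2]
 \le\E\bigl[\one\{\text{pattern is regular}\}\,
 \one\{J_\star\text{ is good}\}\,\rho(S)^2\bigr].
\]
Apply Proposition~\ref{prop:direction}. Choosing first $\nu$ small and then
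$\mathrm{c}$ large in terms of $\eta$, we obtain
$\E[\rho(S)^2\mid\mathcal{E}]\le(1+\eta)t/k$ for every unit vector $x$. This is
\eqref{eq:matrix}.

In either case, let the columns of $U$ be left singular vectors of $A$, at most
$r$ in number, with $\Ar=UU^*A$. Splitting $A-\Ahat_2=A(I-\Pi_S)$ along
$\range(U)$ and its orthogonal complement gives
\begin{equation}\label{eq:excess}
 \|A-\Ahat_2\|_\F^2\le t+\Gamma,\qquad\text{where }
 \Gamma:=\|U^*(A-\Ahat_2)\|_\F^2\ge0 .
\end{equation}
By \eqref{eq:matrix}, $\E[\Gamma\mid\mathcal{E}]\le(1+\eta)rt/k$. This proves
\eqref{eq:mean}, and Markov's inequality for $\Gamma$ proves part (b).
\end{proof}

\section{Sketchy adaptive randomized pivoting}\label{sec:sk}

To pass from $\Ahat_2$ to $\Ahat_{\rm OSID}$, we use the standard argument for
sketched least squares \cite{Sar06}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Condition on $\Omega$ and $S$. Let $V$ be an orthonormal basis for the range of
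$A(S,:)^*$, and put $E:=A-\Ahat_2$. Then $V$ has at most $k$ columns and $EV=0$.
By Corollary~\ref{cor:ose}, $V^*\Phi\Phi^*V\succeq\frac78I$ except with
probability $k^{-15}$. When this bound holds,
\[
 \Ahat_{\rm OSID}=A\Phi(V^*\Phi)^\dagger V^*
 =\Ahat_2+E(\Phi\Phi^*-I)V\,(V^*\Phi\Phi^*V)^{-1}V^* .
\]
The rows of the last term are orthogonal to those of $E$. By \eqref{eq:excess},
\[
 \|A-\Ahat_{\rm OSID}\|_\F^2\le t+\Gamma+\Gamma',\qquad\text{where }
 \Gamma':=\tfrac{64}{49}\|E(\Phi\Phi^*-I)V\|_\F^2 .
\]
The symmetric matrix $\Phi\Phi^*-I$ has zero diagonal. Its entries above the
diagonal are centered and uncorrelated, with variance $1/p$. Hence
$\E|w^*(\Phi\Phi^*-I)z|^2\le2\|w\|^2\|z\|^2/p$ for all $w,z\in\C^n$, and so
$\E[\Gamma'\mid\Omega,S]\le\frac{128k}{49p}\|E\|_\F^2$. We may assume
$\mathrm{c}\ge20$. Then \eqref{eq:mean} gives
$\E[\Gamma'\mid\mathcal{E}]\le3kt/p$. Markov's inequality for $\Gamma+\Gamma'$
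completes the proof.
\end{proof}

This analysis has two limitations. First, although the constants in the error
bounds are small, the threshold $\mathrm{c}(\eta)$ produced by the proof is
large. In particular, like Theorem~\ref{thm:epp}, our result does not cover the
sparsity $\zeta=4$ used in practice. Second, we make no claim that the term
$3k/p$ in part (c) is sharp.

\appendix
\section{Optimality}\label{app:opt}

Our first example shows that Theorem~\ref{thm:main}(b) has the correct
dependence on $\varepsilon$ and the correct leading constant. It adapts the hard
instance of Deshpande and Vempala \cite{DV06} by adding $r$ rows that \ARP{}
occasionally misses.

\begin{proposition}[Sharpness of the tail bound]\label{prop:tail}
Fix $k\ge r\ge1$, a sparsity $\zeta$ dividing $k$, and $\varepsilon>0$. For
every $q<r/(r+\varepsilon k)$, there is a real matrix $A$ for which \ARP{} with
a SparseStack satisfies
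\[
 \Prob\bigl\{\|A-\Ahat_2\|_\F^2>(1+\varepsilon)\|A-\Ar\|_\F^2\bigr\}>q .
\]
\end{proposition}

\begin{proof}
Choose $\alpha>0$ with $\alpha^2<1/(\varepsilon k)$ and
$r\alpha^2/(1+r\alpha^2)>q$. Then choose $s>0$ with
$1/(s+\alpha^2k)>\varepsilon$. Let $N$ be a large power of two, and let
$W\in\R^{N\times r}$ consist of $r$ columns of an orthogonal Hadamard matrix,
with entries $\pm N^{-1/2}$. Set
\[
 A:=\begin{bmatrix}I_r&0\\\alpha W&\sqrt{s/N}\,I_N\end{bmatrix},
 \qquad\text{so that}\quad\|A-\Ar\|_\F^2\le s .
\]

Suppose $S$ omits some $i\in[r]$. Consider a combination of the selected rows
whose coefficients on the last $N$ rows have norm $b$. Its $i$th entry has
magnitude at most $\alpha b\sqrt{k/N}$, and its last $N$ entries have squared
norm $sb^2/N$. So row $i$ has squared residual at least
\[
 \min_{b\ge0}\Bigl\{\bigl(1-\alpha b\sqrt{k/N}\bigr)_+^2+\frac{sb^2}{N}\Bigr\}
 =\frac{s}{s+\alpha^2k}.
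\]
Each unselected row among the last $N$ has squared residual at least $s/N$.
For large $N$, therefore,
\[
 \|A-\Ahat_2\|_\F^2\ge s\Bigl(\frac1{s+\alpha^2k}+1-\frac kN\Bigr)
 >(1+\varepsilon)s .
\]

It remains to bound $\Prob\{[r]\subseteq S\}$. Let $\Omega_1$ consist of the
last $N$ rows of $\Omega$, and let $P$ be the orthoprojector onto
$\range(\Omega_1)$. The range of $A\Omega$ lies in the orthogonal sum
\[
 \range\begin{bmatrix}I_r\\\alpha(I-P)W\end{bmatrix}\oplus
 \range\begin{bmatrix}0\\\Omega_1\end{bmatrix}.
\]
Comparing the leading $r\times r$ blocks of the two orthoprojectors gives
\[
 \Prob\{[r]\subseteq S\mid\Omega\}=\det\bigl((QQ^*)([r],[r])\bigr)
 \le\det\bigl(I+\alpha^2W^*(I-P)W\bigr)^{-1}.
\]
The law of $\Omega_1$ is invariant under sign changes of its rows, so $\E P$ is
diagonal and $\E\tr(W^*PW)\le rk/N$. Hence
\[
 \limsup_{N\to\infty}\Prob\{[r]\subseteq S\}\le(1+\alpha^2)^{-r}
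 \le\frac1{1+r\alpha^2}<1-q .\qedhere
\]
\end{proof}

Our second example shows that \eqref{eq:mean} fails when the random sketch is
replaced by the best possible basis.

\begin{proposition}[Exact singular vectors are not enough]\label{prop:svd}
Fix $k\ge r\ge1$ and $C<r+1$. There is a real matrix $A$ for which \ARP, run
with the $k$ dominant left singular vectors as $Q$, satisfies
$\E\|A-\Ahat_2\|_\F^2>C\,\|A-\Ar\|_\F^2$.
\end{proposition}

\begin{proof}
Let $U\in\R^{N\times r}$ have orthonormal columns and no vanishing $r\times r$
minor, and put $P:=I-UU^*$. For $\lambda>2$, set
$A:=\diag(\lambda UU^*+P,\;2I_{k-r})$. Then
$\|A-\Ar\|_\F^2=N-r+4(k-r)$, and $Q$ has the same range as $\diag(U,I_{k-r})$.
Thus $S$ consists of the last $k-r$ rows and a set $T\sim\VS(U)$. The squared
error is
\[
 \min_W\bigl\{\lambda^2\|U-WU(T,:)\|_\F^2+\|P-WP(T,:)\|_\F^2\bigr\}.
\]
The choice $W=UU(T,:)^{-1}$ bounds this minimum independently of $\lambda$. As
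$\lambda\to\infty$, the minimizer must therefore converge to $UU(T,:)^{-1}$, and
the minimum converges to $\|P-UU(T,:)^{-1}P(T,:)\|_\F^2$. By the equality case
of Theorem~\ref{thm:ck}, this limit has mean $(r+1)(N-r)$. Take $N$ large, and
then $\lambda$ large.
\end{proof}

\end{document}
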